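# The Price of Learning the Sampling Distribution in Accelerated Block-Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated block-coordinate descent (BCD) solves a strongly convex regularized problem with $N$ blocks to relative accuracy $\epsilon$ with $O(T\log(1/\epsilon))$ partial gradients, where $T$ is the sum of the square roots of the blockwise condition numbers. The sampling distribution that achieves this depends on $N$ strong convexity moduli, which are rarely known. We determine the cost of not knowing them. For $T\ge N^2$, the optimal number of partial gradients is
$$T\Big(\log(1/\epsilon)+N^{1/4}\sqrt{\log(1/\epsilon)}\Big)$$
up to factors polylogarithmic in $T$. The upper bound is attained by an inexact variable metric method that learns its sampling frequencies and uses no information about the moduli. The lower bound holds for all randomized algorithms, even without a regularizer. By contrast, every sampling rule fixed in advance loses a factor of order $N$.

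## 1 Introduction

The subject of this paper is the regularized problem
$$\min_x\ F(x):=f(x)+\sum_{i=1}^N\psi_i(x_i),\qquad x=(x_1,\dots,x_N),\quad x_i\in\mathbb R^{n_i}. \tag{1}$$
Here $f$ is convex and differentiable, and each $\psi_i$ is closed, proper and convex. The partial gradient $\nabla_if$ is $L_i$-Lipschitz in $x_i$, in the Euclidean norm. We assume that $F-\frac12\sum_i\mu_i\|x_i\|^2$ is convex for some $\mu_1,\dots,\mu_N>0$, and define
$$\tau_i:=\max\{1,\sqrt{L_i/\mu_i}\},\qquad T:=\sum_{i=1}^N\tau_i. \tag{2}$$
The same $F$ admits many vectors $\mu$, and our upper bound holds for all of them simultaneously.

Let $x^*$ be the minimizer and $F^*=F(x^*)$. Given $x^0\in\operatorname{dom}F$ and $\epsilon\in(0,1/e]$, we seek $x$ with
$$F(x)-F^*\le\epsilon\,\delta_0,\qquad\delta_0:=F(x^0)-F^*. \tag{3}$$
We write $\ell:=\ln(1/\epsilon)$. Work is measured in *queries*: a query $(x,i)$ returns $f(x)$ and $\nabla_if(x)$. The $L_i$ and $\psi_i$ are given. The symbol $\tilde O$ hides a fixed power of $\log(2T)$, and nothing that depends on $\epsilon$.

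When $\mu$ is known, accelerated BCD reaches (3) with $O(T\ell)$ queries by sampling block $i$ roughly in proportion to $\tau_i$ [1, 14, 17]. The two ingredients of $\tau_i$ are of different kinds. The constant $L_i$ concerns one block and can often be read from the data. The moduli $\mu_i$ describe how all the blocks interact. For a quadratic, finding the best ones is a semidefinite program.

Lee and Wright [9] showed that non-uniform sampling improves BCD on regularized problems. Their framework lets the probabilities and the metric change at every iteration. They noted, however, that optimizing the probabilities requires quantities unavailable during the run, and their concrete guarantees use probabilities fixed in advance. This leaves a basic question: can a method discover the right distribution while it runs, and at what cost? Our answer has three parts.

1. We give an algorithm that knows neither $\mu$, $T$ nor $\epsilon$, and reaches (3) after
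$$\tilde O\Big(T\ell+\big(N^{1/4}T+(NT)^{3/4}\big)\sqrt\ell\Big)$$
queries in expectation. Up to logarithms, it attains the asymptotic linear rate of the optimally tuned method. The term $(NT)^{3/4}$ is redundant when $T\ge N^2$.
2. For $T\ge165N$, every randomized algorithm needs $\Omega(T\ell+N^{1/4}T\sqrt\ell)$ queries, even if it is told $T$. One unknown modulus costs at most logarithmic factors [7, 13], whereas $N$ unknown moduli cost a power of $N$.
3. In the same range, every algorithm that selects blocks independently of the answers it receives needs $\Omega(NT\ell)$ queries. This covers uniform, cyclic and Lipschitz-based rules. For $T\ge N^2$, learning the distribution therefore improves the worst case by a factor between $N^{3/4}$ and $N$, up to logarithms.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bounds. Earlier work is discussed in Section 5, the subproblem solver is given in Section 6, and Section 7 concludes.

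## 2 Proposed Algorithm

We first record what is possible when the moduli are known.

**Lemma 1.** *If $\mu$ is known, then $O(T)$ queries suffice to halve the expected objective gap from any point of $\operatorname{dom}F$.*

*Proof.* Qu and Richtárik [17, Theorem 6.2] analyze an accelerated method that samples one block per iteration with probabilities $p_i>0$. With their parameter $\theta_0=\min_ip_i$, their bound gives, for $k\ge2$,
$$\mathbb EF(x^k)-F^*\le\frac4{(k-1)^2}\Big(\frac{\delta_0}{\min_ip_i^2}+\frac12\sum_i\frac{L_i}{p_i^2}\|x_i^0-x_i^*\|^2\Big).$$
For $p_i=\frac1{2N}+\frac{\tau_i}{2T}$, the bracket is at most $(4N^2+4T^2)\delta_0\le8T^2\delta_0$. ∎

From now on we rescale the blocks so that $L_i=1$, which leaves the $\tau_i$ unchanged. With $\|d\|_\tau^2:=\sum_i\|d_i\|^2/\tau_i^2$, we have
$$F(u)\ge F(x)+g^\top(u-x)+\tfrac12\|u-x\|_\tau^2\qquad\text{for }g\in\partial F(x). \tag{4}$$
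The full gradient $\nabla f$ is $N$-Lipschitz [12, Lemma 2]. Hence a proximal gradient step $x\to x^+$ with step size $1/N$ decreases $F$ by at least $\frac N2\|x^+-x\|^2$. It also supplies $g=\nabla f(x^+)-\nabla f(x)-N(x^+-x)$, which satisfies
$$g\in\partial F(x^+),\qquad\|g\|^2\le8N\big(F(x)-F(x^+)\big). \tag{5}$$

**The metric.** The algorithm runs in stages $b=1,2,4,\dots$. In stage $b$ it keeps weights $t_i$, which serve as estimates of the $\tau_i$ and obey
$$t_i\ge b,\qquad\sum_it_i\le2Nb. \tag{6}$$
Define $\Lambda:=\lceil\log_2(4Nb)\rceil$ and $W:=b^2\min\{N,b\}$, and the conjugate pair
$$\varphi(s)=(1+s)\ln(1+s)-s,\qquad\varphi^*(s)=e^s-1-s\qquad(s\ge0).$$
Subgradients are measured in the Luxemburg norm
$$|u|_t:=\sqrt W\,\inf\Big\{\gamma>0:\ \sum_it_i^2\varphi^*(\|u_i\|/\gamma)\le W\Big\}.$$
Given a scale $\beta>0$, put $\gamma=\beta/\sqrt W$ and
$$\chi_i(d_i):=\gamma^2t_i^2\,\varphi\Big(\frac{\|d_i\|}{\gamma t_i^2}\Big),\qquad H_i(u_i):=\gamma^2t_i^2\,\varphi^*\Big(\frac{\|u_i\|}\gamma\Big). \tag{7}$$
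The sums $\chi=\sum_i\chi_i$ and $H=\sum_iH_i$ are even and conjugate to each other. Moreover, $H(u)\le\beta^2$ if and only if $|u|_t\le\beta$. For short steps $\chi_i$ is close to $\|d_i\|^2/(2t_i^2)$, and for long steps it is almost linear.

**The subproblem.** For a center $y$ and a vector $v$, we approximately minimize
$$Q(d):=F(y+d)-F(y)-v^\top d+\chi(d). \tag{8}$$
Whenever we do so, we will have $r$ and $E$ such that
$$v+r\in\partial F(y),\qquad H(r)\le E,\qquad2^{-4\Lambda}\beta^2\le E\le\beta^2. \tag{9}$$
We accept any pair $(d,\hat r)$ with
$$v+\hat r\in\partial F(y+d),\qquad Q(d)\le0,\qquad\chi(d)+H(\hat r)+\hat r^\top d\le\frac E{64\Lambda}. \tag{10}$$

**Proposition 1.** *Under (6) and (9), a pair satisfying (10) can be computed, without knowledge of $\mu$, using $O(Nb\Lambda^{5/2})$ queries in expectation.*

The solver is described in Section 6. It samples block $i$ more often when $t_i$ is large. Its output always satisfies (10), so the analysis of the outer method is deterministic.

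**The selection rule.** Given $\hat r$ and $E$, sort the blocks into classes
$$\mathcal C_l:=\Big\{i:\ 2^{l-1}<\frac{8Nb}E\cdot\frac{H_i(\hat r_i)}{t_i}\le2^l\Big\},\qquad l=1,2,\dots$$
Let $\operatorname{Sel}(\hat r,E)$ be the union of the classes with $\sum_{i\in\mathcal C_l}H_i(\hat r_i)\ge E/(8\Lambda)$. We write $u_V$ for $u$ with the blocks outside $V$ set to zero.

> **Algorithm 1: Variable metric BCD with learned weights**
>
> Set $x=x^0$. For $b=1,2,4,\dots$:
>
> 1. Set all $t_i=b$. Take the step (5), obtaining a new $x$ and $g\in\partial F(x)$.
> 2. While $\sum_it_i\le2Nb$, perform the following *iteration*.
>    - Set $\beta=|g|_t$, and stop if $\beta=0$. Set $y^0=x$, $v^0=0$, $r^0=g$.
>    - For $j=0,\dots,J-1$, where $J=4\Lambda$, let $E_j=2^{-j}\beta^2$. Find $(d^j,\hat r^j)$ satisfying (10) for $(y^j,v^j,E_j)$. With $V_j=\operatorname{Sel}(\hat r^j,E_j)$, set
>    $$y^{j+1}=y^j+d^j,\qquad v^{j+1}=v^j+\hat r^j_{V_j},\qquad r^{j+1}=\hat r^j-\hat r^j_{V_j}.$$
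>    - Set $x=y^1$ and $g=\hat r^0$.
>    - If $H(\hat r^0)>\beta^2/2$, call the iteration *slow* and double $t_i$ for all $i\in V:=\bigcup_jV_j$. Otherwise call it *fast*.

Only the first subproblem of an iteration moves the iterate. The others are probes. Each probe cancels, by a linear term, the part of the subgradient that has failed to decay, and lets the remainder relax. This exposes blocks whose subgradient is small but persistent.

## 3 Convergence Analysis

Throughout, $C$ denotes an absolute constant that may change from line to line, and $t(V):=\sum_{i\in V}t_i$.

### 3.1 A Single Iteration

**Lemma 2.** *Under (6), the following hold.*

1. *$b\|u\|/\sqrt2\le|u|_t\le2Nb\|u\|$, and $\max_i\|u_i\|\le\Lambda|u|_t/\sqrt W$.*
2. *Doubling some of the weights multiplies $|u|_t$ by a factor in $[1,2]$.*
3. *$H_i(u_i)\ge\frac12t_i^2\|u_i\|^2$, and $H(\theta u)\le\theta^2H(u)$ for $\theta\in[0,1]$.*
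4. *If $H(u)\le\beta^2$ and $\kappa:=1/(4\Lambda)$, then $H((1+\kappa)u)\le2H(u)$.*

*Proof.* The ratio $\varphi^*(s)/s^2$ increases from $1/2$ and is at most $1$ on $[0,1]$. This gives Parts 2 and 3 and the lower bound on $|u|_t$. For the upper bound, test the value $\gamma=2Nb\|u\|/\sqrt W\ge\|u\|$.

If $t_i^2\varphi^*(s)\le W$, then $e^s/2-1\le\varphi^*(s)\le N$, so $s\le\Lambda$. This completes Part 1.

Since $(\varphi^*)''(s)=e^s$, we have $\varphi^*((1+\kappa)s)\le(1+\kappa)^2e^{\kappa s}\varphi^*(s)$. For $s\le\Lambda$ the factor is at most $(9/8)^2e^{1/4}<2$, which gives Part 4. ∎

Call block $i$ *saturated* if $t_i^2\ge128\Lambda\tau_i^2$, and let $S$ be the set of saturated blocks. The algorithm does not know $S$. The next lemma shows that it nevertheless spends a fixed fraction of each selection outside $S$.

**Lemma 3.** *Assume (6) and (9).*

1. *If $Q(d)\le0$, then $\chi(d)\le8\Lambda E$, and $u^\top d\le6|u|_t\sqrt{\Lambda\chi(d)}$ for every $u$.*
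2. *If $(d,\hat r)$ satisfies (10) and $V=\operatorname{Sel}(\hat r,E)$, then*
$$H(\hat r)\le2E,\qquad H(\hat r-\hat r_V)\le E/2,\qquad t(V)\le4\,t(V\setminus S).$$

*Proof.* Convexity gives $Q(d)\ge r^\top d+\chi(d)$. If $Q(d)\le0$, then Young's inequality and Lemma 2(4) give
$$(1+\kappa)\chi(d)\le-(1+\kappa)r^\top d\le\chi(d)+2E,$$
so $\chi(d)\le8\Lambda E$.

For $u\ne0$ and $0<\theta\le\beta$, Lemma 2(3) gives $H(\theta u/|u|_t)\le\theta^2$. Therefore $u^\top d\le|u|_t(\theta+\chi(d)/\theta)$. For $d\neq0$, the choice $\theta=\sqrt{\chi(d)/(8\Lambda)}\le\beta$ proves Part 1.

For Part 2, combine (4), (10) and $-r^\top d\le H(r)+\chi(d)$:
$$\|d\|_\tau^2\le(\hat r-r)^\top d\le\frac E{64\Lambda}-H(\hat r)+H(r).$$
Thus $H(\hat r)$ and $\|d\|_\tau^2$ are both at most $2E$.

The left side of the last condition in (10) is a sum of nonnegative block terms. Keeping those in $S$ and using Lemma 2(3), we get
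$$H(\hat r_S)\le\frac E{64\Lambda}+\sum_{i\in S}\|\hat r_i\|\|d_i\|\le\frac E{64\Lambda}+\frac12H(\hat r_S)+\sum_{i\in S}\frac{\|d_i\|^2}{t_i^2}.$$
The last sum is at most $\|d\|_\tau^2/(128\Lambda)\le E/(64\Lambda)$. Hence
$$H(\hat r_S)\le E/(16\Lambda). \tag{11}$$

By (6), the blocks belonging to no class contribute at most $E/4$ to $H(\hat r)$. Since $H_i(\hat r_i)/t_i\le2E/b$, at most $\lceil\log_2(16N)\rceil\le2\Lambda$ classes are nonempty. The unselected classes therefore contribute at most $E/4$, and $H(\hat r-\hat r_V)\le E/2$.

By (11), at least half of the contribution of each selected class comes from outside $S$. Within a class the ratios $H_i(\hat r_i)/t_i$ differ by at most a factor of 2. So at least a quarter of the weight of the class lies outside $S$. ∎

By induction, Lemma 3 shows that (9) holds at every call made by Algorithm 1. It also limits the number of stages.

**Lemma 4.** *Every stage that is reached has $Nb=O(T\log^{3/2}(2T))$.*

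*Proof.* A slow iteration increases the total weight by $t(V)\le\sum_jt(V_j)\le4J\,t(V\setminus S)$. The values of $t_i$ at which block $i$ is doubled while unsaturated form a geometric sequence, with sum at most $2\sqrt{128\Lambda}\,\tau_i$. The total increase in a stage is therefore at most $C\Lambda^{3/2}T$.

A stage ends only when this increase exceeds $Nb$. Since $\Lambda=\lceil\log_2(4Nb)\rceil$, and the first stage has $Nb=N\le T$, the claim follows. ∎

The next lemma says that the objective gap at a slow iteration is explained either by the progress made or by the blocks that are doubled.

**Lemma 5.** *Consider an iteration that starts at $x$, and let $\Delta:=F(x)-F(y^1)$. Then $\Delta\ge\chi(d^0)\ge0$. If the iteration is slow and $T\le N^2b$, then $v:=v^J$ is supported on $V$ and*
$$|v|_t\le16\Lambda\sqrt\Delta,\qquad F(x)-F^*\le C\Lambda^2\Delta+v^\top(x-x^*). \tag{12}$$
*Here $t$ denotes the weights before doubling.*

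*Proof.* The first claim is the condition $Q(d^0)\le0$. In a slow iteration, convexity and (10) give
$$\Delta\ge-(\hat r^0)^\top d^0\ge H(\hat r^0)-\beta^2/(64\Lambda)\ge\beta^2/4.$$
Each of the $J$ summands of $v$ has $H\le2\beta^2$, and hence norm at most $2\beta$. Thus $|v|_t\le8\Lambda\beta\le16\Lambda\sqrt\Delta$.

Put $y=y^J$ and $r=r^J$, so that $v+r\in\partial F(y)$. Since $\tau_i/t_i\le T/b\le N^2$, inequality (4) gives
$$F(y)-F^*\le v^\top(y-x^*)+\tfrac12\sum_i\tau_i^2\|r_i\|^2\le v^\top(y-x^*)+N^42^{-J}\beta^2.$$
We have $N^42^{-J}\le1$. With $g=r^0\in\partial F(x)$, we also have $F(x)\le F(y)+g^\top(x-y)$. Consequently
$$F(x)-F^*\le\beta^2+(v-g)^\top(y-x)+v^\top(x-x^*).$$
By Lemma 3(1), the middle term is at most $6|v-g|_t\sum_j\sqrt{8\Lambda^2E_j}\le C\Lambda^2\beta^2$. ∎

### 3.2 Overall Complexity

We now count iterations. Apart from a small fraction, each slow iteration must draw on three limited resources: the objective gap, the distance to the solution, and the sum $T$.

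**Lemma 6.** *Let $K$ be the number of iterations of stage $b$ that start at a point violating (3). Then $K=\tilde O(\ell+N)$. If $T\le N^2b$, then also*
$$K=\tilde O\big(\ell+W^{-1/4}\sqrt{T\ell}\big).$$

*Proof.* Index these iterations by $k=1,\dots,K$, and let $K_s$ of them be slow. Write $x^k$, $\delta_k$, $\beta_k$ and $\Delta_k$ for the starting point, its objective gap, the scale and the decrease. For a slow iteration, write $v^k$ and $V^k$ for the objects of Lemma 5.

*Fast iterations.* By Lemma 2(4), a fast iteration divides the scale by at least $1+1/(4\Lambda)$. By Lemmas 2 and 3, a slow iteration multiplies it by at most 4. From (5) and Lemma 2(1), we have $\beta_1^2\le32N^3b^2\delta_0$. From (4), we have $\epsilon\delta_0<\delta_K\le T^2\beta_K^2/b^2$. Therefore
$$K\le C\Lambda\big(K_s+\ell+\ln(2T)\big). \tag{13}$$
In a slow iteration $V_0$ is nonempty, so the total weight increases by at least $b$. Hence $K_s\le N+1$, which proves the first claim.

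*Windows.* Now assume $T\le N^2b$. Let $\theta=c/\Lambda^3$, where $c>0$ is a small absolute constant. Split the iterations into consecutive windows. A window that starts at $k_0$, with gap $\delta:=\delta_{k_0}$, contains all later $k\le K$ with $\delta_k\ge(1-\theta)\delta$. The number of windows is $\omega\le1+\ell/\theta$.

Call an iteration *interior* if it is not the last of its window. The decreases of the interior iterations of a window sum to at most $\theta\delta$.

For a slow interior $k$, define
$$\sigma_k:=\sum_{i\in V^k}\tau_i,\qquad e_k:=\sum_{i\in V^k}\frac{\|x_i^{k_0}-x_i^*\|^2}{\tau_i^2}.$$
By (6), each block is doubled at most $\Lambda$ times in a stage. Together with (4), this gives
$$\sum_{\text{stage}}\sigma_k\le\Lambda T,\qquad\sum_{\text{window}}e_k\le2\Lambda\delta. \tag{14}$$

*One slow interior iteration.* In (12), split $x^k-x^*$ at $x^{k_0}$. Weights never decrease within a stage, so the bound on $|v^k|_t$ also holds in the norms of earlier iterations. Lemma 3(1) and the first claim of Lemma 5 give
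$$(v^k)^\top(x^k-x^{k_0})\le C\Lambda^{3/2}\sqrt{\Delta_k}\sum_{k_0\le j<k}\sqrt{\Delta_j}.$$
Lemma 2(1) gives
$$(v^k)^\top(x^{k_0}-x^*)\le\max_i\|v_i^k\|\cdot\sigma_k\sqrt{e_k}\le C\Lambda^2W^{-1/2}\sigma_k\sqrt{\Delta_ke_k}.$$
Since $\delta_k\ge\delta/2$, inequality (12) becomes
$$1\le C\Lambda^2X_k+C\Lambda^2W^{-1/2}\sigma_kY_k, \tag{15}$$
where
$$X_k:=\frac{\sqrt{\Delta_k}}\delta\sum_{k_0\le j\le k}\sqrt{\Delta_j},\qquad Y_k:=\frac{\sqrt{\Delta_ke_k}}\delta.$$

*Summation.* By Cauchy–Schwarz, the $X_k$ of a window sum to at most $\theta$ times its length, and the $Y_k$ sum to at most $\sqrt{2\theta\Lambda}\le1$.

For $A,B\ge0$, the inequality $1\le A+B$ implies $1\le A+\sqrt B$. Apply this to (15), sum over the slow interior iterations, and use Cauchy–Schwarz with (14):
$$K_s\le\omega+C\Lambda^2\theta K+C\Lambda W^{-1/4}\sqrt{\Lambda T\omega}.$$
Substitute this into (13). For small $c$, the term containing $K$ on the right is at most $K/2$. The second claim follows, because $\Lambda=O(\log(2T))$ by Lemma 4. ∎

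**Theorem 1.** *The objective values of the iterates of Algorithm 1 are nonincreasing. For every $\epsilon\in(0,1/e]$, the expected number of queries made before (3) holds is*
$$\tilde O\Big(T\ell+\big(N^{1/4}T+(NT)^{3/4}\big)\sqrt\ell\Big).$$

*Proof.* Monotonicity follows from (5) and Lemma 5. By Lemma 4 there are $O(\log(2T))$ stages, each with $b=\tilde O(T/N)$. By Proposition 1, an iteration costs $\tilde O(Nb)$ queries in conditional expectation. The bounds of Lemma 6 hold on every run.

A stage with $N^2b<T$ therefore costs $\tilde O(Nb(\ell+N))=\tilde O(T\ell)$. Any other stage costs $\tilde O(Nb\ell+NbW^{-1/4}\sqrt{T\ell})$. Finally,
$$NbW^{-1/4}=\max\{N^{3/4}b^{1/2},Nb^{1/4}\}=\tilde O\big(N^{1/4}T^{1/2}+N^{3/4}T^{1/4}\big).\qquad∎$$

## 4 Lower Bounds

In this section an algorithm may query arbitrary points, use randomness, and perform unlimited computation. It may also know $T$ and $\epsilon$. We call it *oblivious* if its sequence of block indices is drawn independently of the answers.

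**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$, $T\ge165N$ and $\ell\ge10$. Consider either*

1. *an algorithm that makes at most $cT(\ell+N^{1/4}\sqrt\ell)$ queries, or*
2. *an oblivious algorithm that makes at most $cNT\ell$ queries.*

*Then there is an instance with $\psi_i\equiv0$, $L_i=1$ and $\sum_i\tau_i\le T$ on which its output violates (3) with probability at least $1/4$.*

The instance is a sequence of layers, each containing one chain of variables per block. One chain leads to the next layer and the others are dead ends. They can be told apart only by following them to the end. Exploring a layer costs order $T$, yet only one block per layer needs a large $\tau_i$.

*Proof.* We prove Part 1 in five steps, and then Part 2.

*Step 1: a quadratic.* Let $\lambda=\ell/10$, and choose
$$(M,P)=\begin{cases}\big(N,\ 2\lceil N^{1/4}\sqrt\lambda\,\rceil\big)&\text{if }\lambda\le\sqrt N,\\ \big(1,\ 2\lceil\lambda\rceil\big)&\text{otherwise.}\end{cases}$$
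Set $m=\lfloor T/(165M)\rfloor$, $\alpha=\lambda/P\le1/2$ and $R=Mm+M-1$. We use variables $y_{jik}$, where $j\le P$ indexes layers, $i\le M$ indexes blocks, and $k\le m$ indexes positions in a chain.

Draw $\pi_1,\dots,\pi_P$ independently and uniformly from $\{1,\dots,M\}$. Put $s_j=y_{j,\pi_j,m}$ and $s_0=1$. With $w_1=\alpha/R$ and $w_j=1/M$ for $j\ge2$, define
$$q(y)=\sum_{j=1}^P\Big[w_j\Big(s_{j-1}-\sum_iy_{ji1}\Big)^2+\sum_i\sum_{k<m}(y_{jik}-y_{j,i,k+1})^2+\sum_{i\ne\pi_j}y_{jim}^2+\frac{\alpha^2}Rs_j^2\Big].$$

Let each of the $N$ blocks consist of $Pm$ orthogonal copies of $\mathbb R^\nu$. Draw independent uniform unit vectors $u_{jik}$, with $u_{jik}$ in copy $(j,k)$ of block $i$. Set $y_{jik}=u_{jik}^\top x$, take $x^0=0$, and define
$$f_0(x)=\tfrac1{24}q(y)+\tfrac14\big(\|x\|^2-\|y\|^2\big).$$

Let $G$ be the sum of the squared differences along one chain. Telescoping and Cauchy–Schwarz give
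$$\sum_ky_{jik}^2\le m^2(G+y_{jim}^2)\quad(i\ne\pi_j),\qquad\sum_ky_{jik}^2\le\frac{2mR}{\alpha^2}\Big(G+\frac{\alpha^2}Rs_j^2\Big)\quad(i=\pi_j).$$
Since $R\le2Mm$, it follows that $\nabla^2f_0\succeq2\operatorname{diag}(\tau_i^{-2}I)$, where
$$\tau_i=\begin{cases}10m\sqrt M/\alpha&\text{if }i\in\{\pi_1,\dots,\pi_P\},\\5m&\text{for the other }i\le M,\\2&\text{for }i>M.\end{cases}$$
For the first choice of $(M,P)$, we get $\sum_i\tau_i\le5Nm+10m\sqrt NP^2/\lambda\le165Nm\le T$. For the second, we get $\sum_i\tau_i\le40m+2N\le T$.

*Step 2: its minimizer.* In layer $j$, the quantities squared in the first three groups of terms sum to $s_{j-1}-s_j$. For fixed $s$, they are otherwise free. Minimizing over them reduces $q$ to
$$\frac1R\Big[a_0(1-s_1)^2+\sum_{j=2}^P(s_{j-1}-s_j)^2+\alpha^2\sum_{j=1}^Ps_j^2\Big],\qquad a_0=\frac R{R/\alpha+Mm-1}\ge\frac\alpha2.$$
Define $c_P=0$ and $c_{j-1}=(c_j+\alpha^2)/(1+c_j+\alpha^2)$. Backward induction gives $0\le c_j\le\alpha$. The optimality conditions give
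$$s_{j-1}^*=(1+c_j+\alpha^2)s_j^*\quad(j\ge2),\qquad s_1^*=\frac{a_0}{a_0+c_1+\alpha^2}\ge\frac15.$$
Hence $s_j^*\ge e^{-2\lambda}/5$ for all $j$. We also have $f_0\ge0$ and
$$f_0(0)=\frac\alpha{24R},\qquad f_0(x)-\min f_0\ge\frac{\alpha^2}{24R}\sum_j(s_j-s_j^*)^2. \tag{16}$$

*Step 3: hiding the structure.* Split the homogeneous quadratic part of $q$ into pieces $q_e$. Each square is one piece, except that for $j<P$ the term $\alpha^2s_j^2/R$ is merged with the first square of layer $j+1$. Let $y_e$ collect the variables of piece $e$. Every variable belongs to exactly two pieces, and $0\le q_e\le3\|y_e\|^2$.

We may therefore write $\frac18\|y_e\|^2-\frac1{24}q_e=\frac12\|B_ex\|^2$, where $B_ex$ is a linear function of $y_e$ and $\|B_ex\|\le\frac12\|y_e\|$. Then
$$f_0(x)=\tfrac14\|x\|^2+A(x)-\tfrac12\sum_e\|B_ex\|^2,$$
where $A$ is an affine function of $\sum_iy_{1i1}$. For small $\xi>0$, put $\varrho(x)=\xi\sqrt{1+\|x\|^2}$. The instance is
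$$f(x)=\tfrac14\|x\|^2+A(x)-\tfrac12\sum_e\big(\|B_ex\|-\varrho(x)\big)_+^2.$$
In the rest of this proof, constants in $O(\cdot)$ may depend on $N,T,\ell$, but not on $\xi$, $\nu$ or the random choices. We have
$$f(0)=f_0(0),\qquad f_0(x)\le f(x)\le f_0(x)+O(\xi)(1+\|x\|^2). \tag{17}$$

The gradient of $f$ is locally Lipschitz. Where $\|B_ex\|>\varrho(x)$, put $z=B_ex/\|B_ex\|$. There the Hessian of $\frac12(\|B_ex\|-\varrho)^2$ is within $3\xi$ of
$$B_e^\top\Big[zz^\top+\Big(1-\frac{\varrho}{\|B_ex\|}\Big)(I-zz^\top)\Big]B_e,$$
because $\|\nabla\varrho\|\le\xi$ and $\|x\|\,\|\nabla^2\varrho\|\le\xi$. This matrix lies between $0$ and $B_e^\top B_e$. Thus, almost everywhere,
$$\nabla^2f_0-O(\xi)I\preceq\nabla^2f\preceq\big(\tfrac12+O(\xi)\big)I.$$
For small $\xi$, the function $f$ is therefore admissible with $L_i=1$ and $\mu_i=\tau_i^{-2}$.

*Step 4: an idealized run.* We keep a current layer $j$, initially 1, and counters $k_1,\dots,k_M$, initially 0. The *revealed* variables are those of earlier layers, together with the $y_{jik}$ for which $k\le k_i$.

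Answer a query $(x,i)$ using $f$ with every piece that contains no revealed variable deleted from the sum. Then, if $i\le M$, replace $k_i$ by $\min\{k_i+1,m\}$. If now $k_{\pi_j}=m$, the layer is complete, and we move to the next layer with all counters zero. Treat the output as one more query, and let $K$ bound the total number of queries.

If a variable is still unrevealed after a query, the answer depends on its vector $u$ only through $u^\top x$. Condition on all randomness except $u$. Up to and including the query that reveals this variable, the query points are chosen from earlier inner products with $u$. Orthonormalize these points in order. Given the earlier inner products, the remaining component of $u$ is rotationally symmetric in a space of dimension at least $\nu-K$. So the projection of $u$ onto the span of these points has expected squared norm at most $K/(\nu-K)$.

By Markov's inequality and a union bound, for large $\nu$ the following holds with probability at least $11/12$:
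$$|y_{jik}|\le\xi\|x\|/\sqrt{N+1}\quad\text{at every query }x,\text{ for every variable not yet revealed.} \tag{18}$$
On this event, every deleted piece vanishes near the query point. The idealized run then coincides with the actual run on $f$.

*Step 5: each layer is expensive.* Condition on the vectors, the random bits of the algorithm, and $\pi_1,\dots,\pi_{j-1}$. Until layer $j$ is complete, the idealized run agrees with the run in which all chains of this layer are dead ends. That run does not depend on $\pi_j$, and at most $M/2$ counters reach $m$ in its first $\lfloor Mm/2\rfloor$ queries. So layer $j$ is completed within $Mm/2$ queries of its start with probability at most $1/2$.

Suppose that the algorithm makes at most $PMm/16$ queries before its output. To complete the first $P/2$ layers, it must complete at least three quarters of them that quickly. By Markov's inequality, this has probability at most $2/3$. Hence, with probability at least $1/3-1/12=1/4$, event (18) holds and all $s_j$ with $j>P/2$ are unrevealed at the output $\hat x$.

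Suppose that on this event $\hat x$ satisfies (3). Then $f_0(\hat x)\le f_0(0)$, so $\|\hat x\|=O(1)$, and $|s_j|=O(\xi)$ for $j>P/2$. By (16) and (17),
$$\frac{f(\hat x)-\min f}{f(0)-\min f}\ge\frac{\lambda e^{-4\lambda}}{50}-O(\xi)>e^{-10\lambda}=\epsilon$$
for small $\xi$. This is a contradiction. Part 1 follows, because $Mm\ge T/330$ and $P\ge\lambda+N^{1/4}\sqrt\lambda$.

For Part 2, take $M=1$ and $P=2\lceil\lambda\rceil$ whatever the value of $\lambda$. Place the chains in the block that is queried least often in expectation. Each layer then takes exactly $m$ queries to this block. If the total budget is at most $NPm/4$, then with probability at least $1/2$ the block receives fewer than $Pm/2$ queries. Step 4 and the preceding paragraph finish the proof. ∎

By Markov's inequality, stopping Algorithm 1 at ten times the bound of Theorem 1 gives success probability at least $9/10$. We obtain the following characterization.

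**Corollary 1.** *Let $T\ge\max\{N^2,165N\}$ and $\ell\ge10$. Consider the least number of queries that guarantees (3) with probability $9/10$ on all problems with $\sum_i\tau_i\le T$ and unknown $\mu$. Up to a factor polylogarithmic in $T$, it equals*
$$T\big(\ell+N^{1/4}\sqrt\ell\big).$$

Relative to the method that knows $\mu$, the overhead is $1+N^{1/4}/\sqrt\ell$. It is $N^{1/4}$ at constant accuracy, and it disappears only when $\ell$ is of order $\sqrt N$.

## 5 Related Work

Non-uniform sampling for BCD was analyzed by Nesterov [12]. Richtárik and Takáč [18] optimized the probabilities of the unaccelerated method under a weighted strong convexity assumption. The accelerated bound $O(T\ell)$ follows from [1, 14] after rescaling the blocks, and from [17] in the regularized case. Attaining these bounds requires the relative sizes of the $\mu_i$. Restart schemes [7, 13] adapt to a single unknown modulus, but they do not change the distribution.

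Lee and Wright [9] treat inexact variable metric BCD with arbitrary probabilities, and their discussion of optimal and adaptive probabilities is our starting point. Their method is unaccelerated. It covers quadratic growth and nonconvex problems, which ours does not.

Probabilities that change during the run have been based on observed progress [8], duality gaps [15], gradient bounds [21] and bandit estimates [19]. These methods do not use momentum and do not attain the bound $T\ell$. Sidford and Tian [20] accelerate a coordinate method for $\ell_\infty$ regression whose probabilities follow local smoothness constants. They explain why the analysis of [17] does not directly extend to changing probabilities. The recent accelerated methods of [10, 16] likewise derive their probabilities from smoothness bounds. We know of no earlier upper or lower bound on the cost of adapting an accelerated method to the whole vector $\mu$. Carmon and Hinder [3] study a similar notion of price for unknown scalar parameters in stochastic optimization.

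Several of our tools are borrowed. Doubling the weights of violators goes back to Clarkson [5]. The solver in Section 6 adapts the contracting proximal method of [6], the non-Euclidean ball acceleration of [4], and the momentum damping of [2]. The chains in Section 4 are Nesterov's [11], and hiding random directions behind flat regions follows Woodworth and Srebro [22]. The new ingredients are the probing and selection procedure, the count in Lemma 6, and the layered instance in which only the location of the low curvature is concealed.

## 6 Efficient Solution of the Subproblems

This section proves Proposition 1. Replacing $F(x)$ by $F(\gamma x)/\gamma^2$, we may assume $\gamma=1$. Then $\beta^2=W$ and $2^{-4\Lambda}\le E\le W$.

Write $Q=\hat f+\hat\psi$ with $\hat f(d)=f(y+d)$. The function $\hat\psi$ is block separable, and $\hat\psi-\chi$ is convex. Let
$$D(u,z)=\chi(u)-\chi(z)-\nabla\chi(z)^\top(u-z),$$
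with block terms $D_i$. Computing radial and tangential eigenvalues gives
$$\nabla^2\chi_i(u_i)\succeq\frac I{t_i^2+\|u_i\|},\qquad\nabla^2H_i(u_i)\preceq t_i^2e^{\|u_i\|}I. \tag{19}$$
Let $d^*$ minimize $Q$, with value $Q^*$. We have $Q^*\ge-H(r)\ge-W$. By Lemma 3(1), we also have $\chi(d^*)\le8\Lambda W$.

**The solver.** Set $a=1/b$ and $\zeta=2^{-C_0\Lambda}$, where $C_0$ is a large absolute constant. Starting from $\bar d=z=0$, repeat the following round.

1. Set $\rho_i=t_i^2+\|z_i\|$ and $\mathcal B=\{u:\|u_i-z_i\|\le\rho_i\text{ for all }i\}$.
2. For a point $w$, let $l$ be the linearization of $\hat f$ at $\bar w=(\bar d+aw)/(1+a)$, and let $h=l+\hat\psi$. Find $w\in\mathcal B$ such that
$$a\,h(w)\le\min_{u\in\mathcal B}\{a\,h(u)+D(u,z)\}+a\zeta. \tag{20}$$
3. Let $z(s)=\arg\min_u\{s\,h(u)+D(u,z)\}$. If $z(a)\in\mathcal B$, take $s=a$. Otherwise take $s\in(0,a)$ with $z(s)$ on the boundary of $\mathcal B$.
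4. Set $z^+=z(s)$ and $\bar d^+=(\bar d+sw)/(1+s)$.

Step 3 is well defined because $z(s)$ is continuous and tends to $z$ as $s\downarrow0$. It needs no queries.

**Number of rounds.** Put $\theta=s/a$. We have
$$(1+s)\bar d^+=(1-\theta)\bar d+\theta(1+a)\bar w,\qquad(1+a)\hat f(\bar w)=l(\bar d)+a\,l(w).$$
Convexity of $\hat f$ and $\hat\psi$ therefore gives $(1+s)Q(\bar d^+)\le Q(\bar d)+s\,h(w)$. Since $z^+\in\mathcal B$, condition (20) gives
$$s\,h(w)\le s\,h(z^+)+\theta D(z^+,z)+s\zeta.$$
Since $h-\chi$ is convex and $h\le Q$, optimality of $z^+$ gives
$$s\,h(z^+)+D(z^+,z)+(1+s)D(d^*,z^+)\le sQ^*+D(d^*,z).$$
Define $\Psi:=Q(\bar d)-Q^*+D(d^*,z)$. Adding the three inequalities yields
$$(1+s)(\Psi^+-\zeta)\le\Psi-\zeta-(1-\theta)D(z^+,z). \tag{21}$$
Initially $\Psi\le9\Lambda W$, and (21) preserves this bound.

A round with $\theta\ge1/2$ divides $(\Psi-\zeta)_+$ by at least $1+1/(2b)$. In a round with $\theta<1/2$, some block has $\|z_i^+-z_i\|=\rho_i$. On $\mathcal B$ we have $\nabla^2\chi_i\succeq I/(2\rho_i)$, so $D(z^+,z)\ge\rho_i/4\ge b^2/4$. Such a round reduces $(\Psi-\zeta)_+$ by $b^2/8$, or to zero. Since $W\le b^3$, after $O(b\Lambda)$ rounds we have $\Psi\le2\zeta$.

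**Cost of a round.** By (19), if $\|d_i^*\|\ge t_i^2$, then $\chi_i(d_i^*)\ge\|d_i^*\|/4$. Likewise, if $\|z_i\|\ge\max\{t_i^2,2\|d_i^*\|\}$, then $D_i(d_i^*,z_i)\ge\|z_i\|/16$. Hence
$$\rho_i\le3t_i^2+8\chi_i(d_i^*)+16D_i(d_i^*,z_i).$$
Using (6), Cauchy–Schwarz and $W\le Nb^2$, we obtain
$$\sum_i\sqrt{\rho_i}\le C\big(Nb+\sqrt{N\Lambda W}\big)\le CNb\sqrt\Lambda. \tag{22}$$

To carry out Step 2, apply Lemma 1 to
$$\Phi(w)=(1+a)\hat f\Big(\frac{\bar d+aw}{1+a}\Big)+a\hat\psi(w)+D(w,z),\qquad w\in\mathcal B.$$
Its first term has block constants at most $a^2$. The remainder is separable, with the *known* moduli $1/(2\rho_i)$. Blocks are thus sampled from an equal mixture of the uniform distribution and the distribution proportional to $\sqrt{t_i^2+\|z_i\|}$. By (22), halving the expected error costs $O(N\sqrt\Lambda)$ queries.

Let $\Gamma=2N\sum_i\rho_i^2=2^{O(\Lambda)}$. Start from the minimizer of $\Phi$ with its first term linearized at $z$. This point has error at most $\Gamma$. For any feasible $w$, moving a fraction $\vartheta\in(0,1]$ of the way toward the minimizer in (20) shows that
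$$a\,h(w)+D(w,z)-\min_{u\in\mathcal B}\{a\,h(u)+D(u,z)\}\le\frac{\Phi(w)-\min\Phi}\vartheta+\vartheta\Gamma.$$
So an error of $(a\zeta)^2/(4\Gamma)$ implies (20). By Markov's inequality, $O(\Lambda)$ halvings achieve it with probability at least $1/2$. We test (20) with $N$ queries and repeat if it fails. A round therefore costs $O(N\Lambda^{3/2})$ queries in expectation.

**Recovering a subgradient.** Take whichever of $\bar d$ and $0$ has the smaller value of $Q$, and apply the step (5) to $Q$. This gives $d$ with $Q(d)\le0$, and $p\in\partial Q(d)$ with $\|p\|^2\le16N\zeta\le1$.

Set $\hat r=p-\nabla\chi(d)$, so that $v+\hat r\in\partial F(y+d)$. The quantity $\chi(d)+H(\hat r)+\hat r^\top d$ is the Bregman divergence of $H$ between $\hat r$ and $-\nabla\chi(d)$. Since $\|\nabla\chi_i(d_i)\|=\ln(1+\|d_i\|/t_i^2)$, inequality (19) bounds it by
$$C\max_i\big(t_i^2+\|d_i\|\big)\,\|p\|^2\le2^{C\Lambda}\zeta.$$
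Here we used $\|d_i\|\le t_i^2+4\chi(d)$ and $\chi(d)\le8\Lambda W$, and $C$ does not depend on $C_0$. For large $C_0$ the bound is at most $E/(64\Lambda)$, so (10) holds. The total expected cost is $O(Nb\Lambda^{5/2})$. ∎

## 7 Conclusions

The sampling frequencies of accelerated BCD can be learned during the run, for general block-separable convex regularizers and with no knowledge of the strong convexity moduli. For $T\ge N^2$, learning costs $N^{1/4}T\sqrt{\log(1/\epsilon)}$ additional queries up to logarithms, and no algorithm does better.

These results concern query complexity. The logarithmic factors are large, and we make no claim about practical running time. The lower bound uses blocks of high dimension, so scalar blocks may be easier. For $T$ much smaller than $N^2$, a gap remains between the coefficients $N^{1/4}T$ and $(NT)^{3/4}$. It is also open whether quadratic growth can replace strong convexity, since that condition is not preserved by the linear terms our probes add.
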